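\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newcommand{\Svec}{\mathbf{S}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\phat}{\hat{\mathbf{p}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\etal}{{\it et al.}}

\begin{document}
\title{The Price of Truthfulness in Budget-Limited Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When budgets carry over from one event to the next, a market of Kelly bettors learns whom to trust. Its regret to a trader who starts with a small budget $b$ is $O(\ln(1/b))$, however many events are forecast. We ask whether a market that is truthful for myopic risk-neutral traders can do the same. We assume voluntary participation, no default, and a bounded, exp-concave, strictly proper score such as the quadratic rule.

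In two classes of markets we show that it cannot, and we find the optimal regret over $T$ events. For market makers that never pay more than the market scoring rule would for the same change in forecast, it is $\Theta(\sqrt{T\ln(1/b)})$ for small $b$ and $T\geq\ln(1/b)$. Constant regret takes a budget of order $\ln T$. For self-financed markets of $N$ traders that publish the wealth-weighted forecast, it is $\Theta(N\ln T)$ when $T\geq N^3$, against $O(\ln N)$ without truthfulness; under the unbounded logarithmic score it becomes linear in $T$. If traders instead have a known power utility, a truthful market maker can keep regret logarithmic at all times exactly when their relative risk aversion is at least one.
\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction market weighs opinions by the money behind them. On a single question this can work badly, because the best forecaster may be poor. The usual defense of markets looks to the long run. Good forecasters win money, money buys influence, and so the market comes to follow them.

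For one kind of trader this defense is a theorem. Beygelzimer, Langford and Pennock~\cite{BLP} showed that in a market of price-taking Kelly bettors, wealth is reallocated by Bayes' law. On every sequence of events, the total log score of the market is within $\ln(1/b)$ of that of a trader who began with a share $b$ of the wealth. They asked whether, for traders with other utilities, the market can be redesigned to keep its regret low.

Market scoring rules~\cite{Hanson} are designed for traders who maximize expected profit. Fortnow and Sami~\cite{FS} showed that when such a trader has a limited budget and there are three or more outcomes, her trade need not point towards her belief and need not reveal it. Their Scaled Scoring Mechanism (SSM) repairs this. It elicits her belief truthfully and moves the forecast towards it by a fraction proportional to her budget. They describe this as enforcing a form of Kelly betting, and suggest that it pays off in the long-term growth of budgets. They also ask what other market-like mechanisms can aggregate information under budget limits.

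Budgets carry over between events in the two standard kinds of forecasting market:
\begin{itemize}
\item A {\em market maker} subsidizes a series of questions. Traders arrive in turn, move the forecast, and have their accounts settled when each question resolves. Market scoring rules and the SSM are of this kind.
\item In a {\em self-financed market}, a panel of forecasters wager against one another on each question, and the published forecast is the average of their beliefs weighted by wealth. The Kelly market is of this kind.
\end{itemize}
This leads to our question. Can a market of either kind be truthful for risk-neutral traders, and still learn whom to trust as quickly as a Kelly market?

We show that the answer is no, and we measure the gap. Unless we say otherwise, traders are myopic, participation is voluntary, nobody may default, and accuracy is measured by a bounded, exp-concave, strictly proper score. We allow mechanisms that depend on the whole history and need not be continuous.

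In section~\ref{sec:maker} we consider market makers that never pay more than the market scoring rule would for the same change in forecast. Let
\[
\Lambda(b)=\ln\frac{1}{1-e^{-b}},
\]
which is about $\ln(1/b)$ for small $b$ and about $e^{-b}$ for large $b$. Without truthfulness, regret $O(\Lambda(cb))$ is achievable at every horizon, for a constant $c>0$. With truthfulness, the optimal regret over $T$ events is
\[
\min\left\{T,\ \sqrt{T\,\Lambda(b)}\right\},
\]
up to a constant factor, a constant rescaling of $b$, and an additive constant. Thus the Kelly bound is replaced by its geometric mean with the horizon, and no fixed budget gives bounded regret. The source of the difficulty is a single trader whose beliefs are informative, but who exactly breaks even under every one of these market makers.

In section~\ref{sec:pool} we turn to self-financed markets with $N$ equally endowed traders. Without truthfulness the regret is $O(\ln N)$. With it, the optimal regret is $\Theta(\psi(N,T))$, where
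\begin{equation}\label{eq:psi}
\psi(N,T)=\begin{cases}\min\left\{T,\ \sqrt{T\ln(eN^2/T)}\right\}&\mbox{if } T\leq N^2,\\[2pt] N\ln(eT/N^2)&\mbox{if } T\geq N^2.\end{cases}
\end{equation}
For long horizons the dependence on $N$ is exponentially worse, and the regret is unbounded even with two traders. Under the unbounded logarithmic score, which is the one used in~\cite{BLP}, we show that it is at least $T\ln\frac{N}{N-1}$.

In section~\ref{sec:mechanism} we give the mechanisms that match the lower bounds for bounded scores. The SSM itself can have linear regret. A damped version, tuned to the horizon and the initial budget, is optimal and keeps all five properties that Fortnow and Sami proved for the original. We also answer the question of Beygelzimer \etal\ for market makers facing a known power utility. Regret that is logarithmic at all times is achievable exactly when relative risk aversion is at least one, the value for a Kelly bettor.

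Section~\ref{sec:related} reviews earlier work, section~\ref{sec:model} sets up the model, and section~\ref{sec:discussion} discusses the role of our assumptions.

\subsection{Related Work}\label{sec:related}
The update used by the SSM comes from the influence limiter of Resnick and Sami~\cite{RS07}. They bound the expected information lost from an honest Bayesian participant by a logarithm of her inverse starting budget, and they later showed that some such loss is unavoidable~\cite{RS08}. Abernethy \etal~\cite{AKLS} study limited damage and budget growth in exponential family markets. The growth guarantees in these papers are expectations taken under the trader's own belief. The Kelly guarantee, which we study, holds whether or not her beliefs are correct. Devanur \etal~\cite{DDHP} characterize optimal budget-limited trades within a single event.

The closest work on self-financed markets is that of Freeman \etal~\cite{FPPV}. Using the weighted-score wagering mechanism of Lambert \etal~\cite{Lambert}, they obtain a truthful algorithm with regret $2\sqrt{T\ln N}$. They note that this falls short of the $O(\ln N)$ that exponential weights achieves for the quadratic loss~\cite{KW}. In our model their rate is optimal for $\ln N\leq T\leq N^{2-\epsilon}$ and can be improved for long horizons, but $O(\ln N)$ is out of reach. Their definition of incentive compatibility does not require voluntary participation; our lower bound does. Luo \etal~\cite{LPW} give a constant regret bound for a wagering rule with non-strategic agents. For bandit feedback, Mortazavi \etal~\cite{MLM} prove a lower bound for one particular truthful algorithm, and Zimmert and Marinov~\cite{ZM} give better algorithms. Our self-financed mechanism is a shifted, full-information relative of their LB-Prod, and its analysis uses the same log-barrier idea.

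Our basic identity is an instance of the representation of proper scoring rules~\cite{Savage,Schervish}. The beliefs of our break-even trader follow the equal-revenue distribution from auction theory. For linear losses, Even-Dar \etal~\cite{EKMW} found a tradeoff between following the best expert and never losing much to a fixed benchmark. Exp-concavity normally removes that tradeoff, and our results show that truthfulness brings back a form of it. Finally, apart from the logarithm in its second case, (\ref{eq:psi}) is the statistical cost of competing with the best {\em mixture} of $N$ predictors~\cite{Tsybakov}, although we compete only with the best single trader.

\section{Model}\label{sec:model}
\paragraph*{Outcomes and Distributions}
Events $t=1,2,\ldots$ are forecast and resolved one at a time. Each has outcomes $\omega\in\{0,\ldots,k-1\}$, where $k\geq2$. Beliefs and forecasts lie in a convex set $\Delta$ of distributions. A number $u$ stands for the distribution that gives probability $u$ to outcome $1$ and $1-u$ to outcome $0$. We assume that $\Delta$ contains every $u\in[1/3,3/4]$. Our lower bounds use only outcomes $0$ and $1$.

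\paragraph*{Scoring Rules}
A forecast $\pvec$ has score $S_\omega(\pvec)$ under outcome $\omega$, and $\Svec(\pvec)$ is the vector of these scores.

\noindent{\bf Assumptions:} Except in Theorem~\ref{thm:log}, $\Svec$ is strictly proper, takes values in $[0,1]$, and is exp-concave: for some $\alpha\in(0,1]$, each function $e^{\alpha S_\omega}$ is concave. The quadratic rule $S_\omega(\pvec)=1-\frac12\|\pvec-\mathbf{e}_\omega\|^2$ qualifies with $\alpha=1/2$, for any $k$. So does the rescaled logarithmic rule on two outcomes, when probabilities are bounded away from $0$. Unspecified constants depend only on $\Svec$.

Exp-concavity makes a mixture score better than its components do on average.
\begin{lemma}\label{lemma:gap}
Fix an outcome $\omega$, forecasts $\pvec_i$, and weights $\pi_i\geq0$ that sum to $1$. Let $\bar S$ and $V$ be the mean and variance of $S_\omega(\pvec_i)$ under $\pi$. Then $S_\omega(\sum_i\pi_i\pvec_i)\geq\bar S+\alpha V/4$.
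\end{lemma}
\begin{proof}
We have $e^z\geq1+z+z^2/3$ for $z\geq-1$. By exp-concavity,
\[
S_\omega\Big(\sum_i\pi_i\pvec_i\Big)-\bar S\ \geq\ \frac1\alpha\ln\sum_i\pi_ie^{\alpha(S_\omega(\pvec_i)-\bar S)}\ \geq\ \frac1\alpha\ln\left(1+\frac{\alpha^2V}{3}\right).
\]
The last term is at least $\alpha V/4$, because $\alpha^2V/3\leq1/12$.
\end{proof}

\paragraph*{Budgets and Truthfulness}
A trader starts with budget $b>0$. Her wealth $w$ is $b$ plus her net payoffs so far. In each event she faces a {\em contract}, which assigns a vector $\xvec(\pvec)$ of net payoffs to each report $\pvec\in\Delta$. We require, for all $\pvec$, $\pvec'$ and $\omega$:
\begin{enumerate}
\item[(P1)] Truthfulness: $\pvec\cdot\xvec(\pvec)\geq\pvec\cdot\xvec(\pvec')$.
\item[(P2)] Voluntary participation: $\pvec\cdot\xvec(\pvec)\geq0$.
\item[(P3)] No default: $x_\omega(\pvec)\geq-w$.
\end{enumerate}
Any market in which a myopic risk-neutral trader picks her best affordable trade, and may decline to trade, can be put in this form by letting the mechanism pick for her. A contract is {\em truthful for a utility $U$} if (P1) and (P2) hold with $U(w+x_\omega)-U(w)$ in place of $x_\omega$. When no utility is mentioned, $U(w)=w$.

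Contracts and forecasts may be arbitrary Borel functions of the history. The trader's beliefs $\pvec_t$ and the outcomes $\omega_t$ are arbitrary. If the market publishes forecasts $\phat_t$, its {\em regret} to her is
\[
R_T=\sum_{t\leq T}\left[S_{\omega_t}(\pvec_t)-S_{\omega_t}(\phat_t)\right].
\]
The {\em worst-case regret at horizon $T$} is the supremum of the regret over all sequences of at most $T$ events. The mechanism may know $T$ and $b$, unless we say otherwise.

\paragraph*{Market Makers}
In each event the trader finds an {\em opening forecast} $\qvec$, set by the organizer or by earlier traders. Opening forecasts are also arbitrary.
\begin{definition}
A {\bf truthful market maker} maps the history, the opening forecast $\qvec$ and the report $\pvec$ to a new forecast $\phat\in\Delta$ and a payoff vector $\xvec(\pvec)$. It satisfies (P1)--(P3) and
\begin{enumerate}
\item[\rm(P4)] Limited loss: $x_\omega(\pvec)\leq S_\omega(\phat)-S_\omega(\qvec)$ for every $\omega$.
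\end{enumerate}
\end{definition}
The market scoring rule with the natural budget constraint of~\cite{FS} satisfies (P4) with equality. The SSM also satisfies it, and this is how its loss is bounded in~\cite{FS}. In fact (P4) is forced by sybilproofness whenever wealthy traders are offered the ordinary market scoring rule and all beliefs are allowed. A wealthy trader could first trade through a poor identity, and then move the forecast to her belief. This changes her payoff by $\xvec-[\Svec(\phat)-\Svec(\qvec)]$, which profits some belief if (P4) fails.

It suffices to study one trader. By (P3) and (P4), the total damage that any trader does to the forecast, over all events, is at most her initial budget. So with several traders, the regret of the closing forecast to trader $i$ exceeds the regret at her own step by at most the initial budgets of those who trade after her.

\paragraph*{Self-financed Markets}
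Here $N\geq2$ traders start with wealth $1/N$ each and report simultaneously.
\begin{definition}
A {\bf truthful self-financed market} publishes $\phat=\sum_iw_i\pvec_i$ and pays each trader $i$ a vector $\xvec^i$. For all fixed reports of the others, each trader's contract satisfies (P1)--(P3). In addition:
\begin{enumerate}
\item[\rm(P5)] Budget balance: $\sum_ix^i_\omega=0$ for every $\omega$.
\end{enumerate}
Its regret is the largest of its regrets to the $N$ traders.
\end{definition}

We take mechanisms to be deterministic. For risk-neutral traders this loses nothing. Replacing the payoffs and forecasts of a randomized mechanism by their expectations preserves (P1)--(P5). Since $S_\omega$ is concave, it does not increase the expected regret on any fixed sequence.

\paragraph*{The Kelly Benchmark}
If truthfulness alone is dropped, both kinds of market can learn quickly. The following is the standard bound for exponential weights~\cite{KW,BLP}, restated in our terms.
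\begin{lemma}\label{lemma:kelly}
There is a market maker satisfying (P2)--(P4) whose regret to the reported beliefs is always at most $\Lambda(\alpha b)/\alpha$. There is a self-financed market satisfying (P2), (P3) and (P5) whose regret is always at most $(\ln N)/\alpha$.
\end{lemma}
\begin{proof}
For the first claim, let $\lambda=1-e^{-\alpha w}$ and $\phat=(1-\lambda)\qvec+\lambda\pvec$, and pay $\Svec(\phat)-\Svec(\qvec)$. Concavity and properness give (P2). Write $D=S_\omega(\pvec)-S_\omega(\qvec)$. By exp-concavity the new wealth $w'$ satisfies $e^{\alpha w'}-1\geq(e^{\alpha w}-1)e^{\alpha D}$. Hence wealth stays positive, and
\[
R_T=\sum_tD_t-(w_T-b)\leq b-\frac1\alpha\ln(e^{\alpha b}-1)=\frac{\Lambda(\alpha b)}{\alpha}.
\]
For the second claim, let $w_i'$ be proportional to $w_ie^{\alpha S_\omega(\pvec_i)}$. Then $w_i'\geq w_ie^{\alpha(S_\omega(\pvec_i)-S_\omega(\phat))}$. Jensen's inequality gives (P2), and $w_i\leq1$ gives the regret bound.
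\end{proof}

\section{An impossibility result for truthful market makers}\label{sec:maker}
We will build a trader whom no truthful contract rewards on average. Her forecasts will nevertheless outscore the market from time to time, and the market will be unable to follow them. We begin with an identity that every truthful contract obeys.

\begin{lemma}\label{lemma:identity}
Let $\xvec$ satisfy (P1) on an interval of reports, and let $G(u)=ux_1(u)+(1-u)x_0(u)$. Then $x_1$ is nondecreasing and $x_0$ is nonincreasing, strictly so if $\xvec$ is strictly proper. For $0<q<p$ in the interval,
\begin{equation}\label{eq:identity}
\frac{G(q)}{q}=\frac{G(p)}{p}+\int_q^p\frac{x_0(u)}{u^2}\,du.
\end{equation}
\end{lemma}
\begin{proof}
For $u<v$, let $\delta_\omega=x_\omega(v)-x_\omega(u)$. By (P1),
\[
v\delta_1+(1-v)\delta_0\ \geq\ 0\ \geq\ u\delta_1+(1-u)\delta_0.
\]
It follows that $\delta_1\geq\delta_0$, and then that $\delta_1\geq0\geq\delta_0$. The strict case is the same. On $[q,p]$, the function $G$ is a maximum of affine functions with bounded slopes. So it is Lipschitz, with $G'=x_1-x_0$ almost everywhere. Thus $(G(u)/u)'=-x_0(u)/u^2$ almost everywhere, and we integrate.
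\end{proof}

When $q=1/2$ and $p=2/3$, we can read this identity as an expectation.
\begin{definition}
The {\bf break-even trader} draws her belief $u$ and the outcome $\omega$, independently in each event, from the following distribution $\nu$:
\begin{itemize}
\item with probability $1/2$, $u=2/3$ and $\omega=1$;
\item with probability $1/4$, $u=2/3$ and $\omega=0$;
\item with the remaining probability $1/4$, $\omega=0$ and $u$ has density $1/(2u^2)$ on $[1/2,2/3]$.
\end{itemize}
\end{definition}
Multiplying (\ref{eq:identity}) by $1/2$, we get, for {\em every} contract that satisfies (P1),
\begin{equation}\label{eq:breakeven}
\E_\nu[x_\omega(u)]=\tfrac12x_0(1/2)+\tfrac12x_1(1/2).
\end{equation}
The reason is that for each $r\in[1/2,2/3]$, outcome $1$ has probability exactly $r$ given that $u\geq r$. So every bet that she accepts at a price $r$ is fair.

From now on the opening forecast is $1/2$. Let
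\[
D_t=S_{\omega_t}(u_t)-S_{\omega_t}(1/2),\qquad g_t=S_{\omega_t}(\phat_t)-S_{\omega_t}(1/2),\qquad Z_n=\sum_{t\leq n}D_t.
\]
Thus $g_t$ is the market's gain from her trade, and $R_n=Z_n-\sum_{t\leq n}g_t$. Applying (\ref{eq:breakeven}) to $\Svec$ itself shows that $\E D_t=0$. Also $D_t>0$ with probability $1/2$, so $D_t$ has a standard deviation $\sigma\in(0,1]$. Her beliefs do carry information. By Lemma~\ref{lemma:gap}, averaging them equally with the opening forecast would gain at least $\alpha\sigma^2/16$ per event in expectation.

By the central limit theorem, and by direct inspection for small $m$, there is a $c_0\in(0,1/2]$ with $\Pr[Z_m\geq c_0\sqrt m]\geq c_0$ for all $m\geq1$. Considering $j$ independent blocks of $m$ events gives
\begin{equation}\label{eq:blocks}
\Pr\left[Z_{jm}\geq c_0\,j\sqrt m\right]\geq c_0^{\,j}\qquad\mbox{for all integers } j,m\geq1.
\end{equation}
We fix $c_1=c_0/2$ and $c_2=c_0c_1^2/50$.

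Define the trader's {\em exposure} in event $t$ to be $a_t=-x_0(2/3)$. It is determined by the history before that event. The next lemma says that the market can gain only as much as she is exposed.

\begin{lemma}\label{lemma:exposure}
Let $U:[0,\infty)\to\mathbb{R}$ be concave and strictly increasing, and let the market maker be truthful for $U$. Against the break-even trader, $U(w_t)$ is a martingale. Further, $a_t\geq0$, $g_t\leq a_t$ and $w_t\geq w_{t-1}-a_t$, and the last inequality is an equality when $(u_t,\omega_t)=(2/3,0)$.
\end{lemma}
\begin{proof}
Fix a history and a report $u$, and write $h_\omega=S_\omega(\phat)-S_\omega(1/2)$. By strict properness $h_0+h_1\leq0$, with equality only if $\phat=1/2$.

Take $u=1/2$ first. By (P2), the concavity of $U$, and (P4), we have $0\leq x_0+x_1\leq h_0+h_1\leq0$. So $\phat=1/2$, and (P4) then forces $x_0(1/2)=x_1(1/2)=0$. Applying (\ref{eq:breakeven}) to $U(w+x_\omega)$ gives the martingale property.

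By the monotonicity in Lemma~\ref{lemma:identity}, for $u\in[1/2,2/3]$ we have $-a_t\leq x_0(u)\leq0\leq x_1(u)$. Finally, (P4) gives $h_1\leq-h_0\leq-x_0(u)\leq a_t$ and $h_0\leq-h_1\leq-x_1(u)\leq0$.
\end{proof}

A martingale that may not go negative can afford only limited exposure.
\begin{lemma}\label{lemma:variation}
Let $Y_t\geq0$ be a martingale with constant initial value $Y_0$. Let $A_t\geq0$ be determined by the past, and suppose that, given the past, $Y_t=Y_{t-1}-A_t$ with probability at least $1/4$. Then $\sup_tY_t$ and $\sum_tA_t^2$ are finite almost surely, and for $0<\theta\leq1$,
\[
\Pr\Big[\sum_tA_t^2>\theta\Big]\leq\frac{23\,Y_0}{\theta}.
\]
\end{lemma}
\begin{proof}
The function $e^{-z}-1+z$ is nonnegative, and it is at least $z^2/2$ for $z\leq0$. So the conditional expectation of $e^{-Y_t}$ given the past is at least $e^{-Y_{t-1}}(1+A_t^2/8)$. Summing over $t$,
\[
\E\sum_te^{-Y_{t-1}}A_t^2\leq8(1-e^{-Y_0})\leq8Y_0.
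\]
The maximal inequality $\Pr[\sup_tY_t\geq r]\leq Y_0/r$ now gives both finiteness claims. Taking $r=1$ and using Markov's inequality bounds the stated probability by $Y_0+8eY_0/\theta\leq23Y_0/\theta$.
\end{proof}

We can already rule out fast learning, for any budget and a wide class of utilities.
\begin{theorem}\label{thm:never}
Let $U:[0,\infty)\to\mathbb{R}$ be concave, strictly increasing and unbounded. Consider a market maker that is truthful for $U$ and runs for an unlimited number of events. For any initial budget, against the break-even trader, with probability one,
\[
\limsup_{T\to\infty}\frac{1}{\sqrt T}\sum_{t\leq T}g_t\leq0\qquad\mbox{and}\qquad\limsup_{T\to\infty}\frac{R_T}{\sqrt{2T\ln\ln T}}\geq\sigma.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lemma:variation} with $Y_t=U(w_t)-U(0)$ and $A_t=U(w_{t-1})-U(w_{t-1}-a_t)$. Since $U$ is unbounded, her wealth almost surely stays below some finite $M$. By concavity $A_t\geq a_t\,(U(M+1)-U(M))$, so $\sum_ta_t^2<\infty$. Applying the Cauchy--Schwarz inequality to a tail of this series shows that $\sum_{t\leq T}a_t=o(\sqrt T)$. Since $g_t\leq a_t$, the first claim follows. The second follows from the law of the iterated logarithm for $Z_T$.
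\end{proof}

So although a simple average would gain a constant per event from this trader, no such market maker gains more than $o(\sqrt T)$ in total. The theorem covers $U(w)=w^{1-\rho}$ for every $0\leq\rho<1$.

We return to risk-neutral traders, and find the dependence on the budget when the horizon is known. The next lemma says that an adversary can always either raise the regret or drain some of the trader's wealth.

\begin{lemma}\label{lemma:dichotomy}
Fix a truthful market maker, integers $j,m\geq1$, and $0<\beta\leq c_2^{\,j}$. After any history that leaves at least $n=jm$ events, there is a continuation of at most $n$ events along which one of the following holds:
\begin{enumerate}
\item The regret rises by at least $c_1j\sqrt m$.
\item The trader's wealth falls by more than $\beta$, and the regret falls by at most $\big(2+\sqrt{2/c_0^{\,j}}\,\big)\sqrt n$.
\end{enumerate}
\end{lemma}
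\begin{proof}
Restart the clock, and run the break-even trader for $n$ events. Let $\tau$ be the first $t<n$ with $w_t-a_{t+1}<w_0-\beta$, and let $\tau=n$ if there is none. This is a stopping time. By Lemma~\ref{lemma:exposure}, $Y_t=w_{\min(t,\tau)}-w_0+\beta$ is a nonnegative martingale. Apply Lemma~\ref{lemma:variation} with $A_t=a_t$ for $t\leq\tau$ and $A_t=0$ afterwards:
\[
\Pr\Big[\sum_{t\leq\tau}a_t^2>c_1^2\Big]\leq\frac{23\beta}{c_1^2}<\frac{c_0^{\,j}}{2}.
\]
By Kolmogorov's inequality, $\min_{t\leq n}Z_t\leq-\sqrt{2n/c_0^{\,j}}$ has probability at most $c_0^{\,j}/2$. Comparing with (\ref{eq:blocks}), there is a sequence that avoids both of these events and has $Z_n\geq c_0j\sqrt m$. On it,
\[
\sum_{t\leq\tau}g_t\leq\sum_{t\leq\tau}a_t\leq c_1\sqrt n.
\]
If $\tau=n$, the regret rises by at least $c_0j\sqrt m-c_1\sqrt{jm}\geq c_1j\sqrt m$. Otherwise, follow the sequence for $\tau$ events, and then add one event with belief $2/3$ and outcome $0$. Her wealth ends below $w_0-\beta$, and the regret falls by at most $\sqrt{2n/c_0^{\,j}}+c_1\sqrt n+1$.
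\end{proof}

\begin{theorem}\label{thm:maker}
There are constants $c,C>0$ such that, for all $b>0$ and $T\geq1$, the worst-case regret $R$ of any truthful market maker satisfies
\[
R\geq c\min\left\{T,\sqrt{T\Lambda(Cb)}\right\}-1.
\]
For $b\leq c_2$ it also satisfies $R\geq c\min\{T,\sqrt{T\ln(1/b)}\}$.
\end{theorem}
\begin{proof}
Suppose first that $b\leq c_2$. Let
\[
j=\min\left\{T,\left\lfloor\frac{\ln(1/b)}{\ln(1/c_2)}\right\rfloor\right\},\qquad m=\lfloor T/j\rfloor,\qquad\beta=b.
\]
The second alternative of Lemma~\ref{lemma:dichotomy} would be a default. So $R\geq c_1j\sqrt m\geq c_1\sqrt{jT/2}$, which proves the second claim. Since $\Lambda(Cb)\leq\ln(1+1/b)\leq2\ln(1/b)$ for $C\geq1$, it also proves the first claim in this range.

For $b>c_2$, we apply the lemma repeatedly with $j=1$ and $\beta=c_2$. At the start of a stage, let $H\geq1$ be $R+1$ minus the regret so far, and take $m=\lceil(H/c_1)^2\rceil\leq2(H/c_1)^2$. If at least $m$ events remain, the first alternative would make the regret exceed $R$. So the second holds. Her wealth falls by more than $c_2$, and $H$ grows by a factor of at most $K$, for a constant $K\geq2$.

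After $J=\lceil b/c_2\rceil$ stages her wealth would be negative. Hence these stages cannot all fit within the horizon, and
\[
T<\sum_{i=0}^{J-1}\frac{2K^{2i}(R+1)^2}{c_1^2}\leq\frac{2K^{2J}(R+1)^2}{c_1^2}.
\]
This gives $R+1\geq c'\sqrt T\,e^{-C'b}$ for constants $c',C'>0$. Take $C=\max\{2C',1/c_2\}$. Then $Cb\geq1$, so $\Lambda(Cb)\leq2e^{-Cb}\leq2e^{-2C'b}$, and the claim follows.
\end{proof}

\section{Impossibility results for self-financed markets}\label{sec:pool}
In a self-financed market a trader's influence is her wealth, whether or not that wealth is at risk. The previous argument therefore applies only while she is poor. We first prove an analogue of Lemma~\ref{lemma:dichotomy}.

\begin{lemma}\label{lemma:poor}
Fix a truthful self-financed market and integers $j,m\geq1$. Suppose that a history leaves at least $jm$ events, and that trader $i$ then has wealth $w$ with $w\sqrt m\leq c_2^{\,j}$. Then some continuation of $jm$ events raises the regret to $i$ by at least $c_1j\sqrt m$.
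\end{lemma}
\begin{proof}
Let $i$ be the break-even trader, and let everyone else believe $1/2$. If all traders report $1/2$, then (P2) and (P5) force $x^i_0+x^i_1=0$. So by (\ref{eq:breakeven}) her wealth is a nonnegative martingale. It reaches $c_1/\sqrt m$ with probability at most $w\sqrt m/c_1<c_0^{\,j}$. By (\ref{eq:blocks}), there is a sequence on which it stays below $c_1/\sqrt m$ and $Z_{jm}\geq c_0j\sqrt m$.

In event $t$ the forecast lies between $1/2$ and $1/2+w_{t-1}/6$. The function $S_0$ is decreasing. The function $S_1$ is concave, so its slope to the right of $1/2$ is at most $6(S_1(1/2)-S_1(1/3))\leq6$. Thus $g_t\leq w_{t-1}$, and the regret rises by at least $c_0j\sqrt m-jm\cdot c_1/\sqrt m=c_1j\sqrt m$.
\end{proof}

To keep its regret low, then, a market must not let anyone become too poor, even a trader who has always been beaten. But such traders go on influencing the forecast. This tension produces the factor $\ln T$.

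\begin{theorem}\label{thm:pool}
There is a constant $c>0$ such that, for all $N\geq2$ and $T\geq1$, the worst-case regret $R$ of any truthful self-financed market is at least $c\,\psi(N,T)$.
\end{theorem}
\begin{proof}
If $\sqrt T\leq c_2N$, apply Lemma~\ref{lemma:poor} at the start with
\[
j=\min\left\{T,\left\lfloor\frac{\ln(N/\sqrt T)}{\ln(1/c_2)}\right\rfloor\right\},\qquad m=\lfloor T/j\rfloor.
\]
We get $R\geq c_1\sqrt{jT/2}$, which is of order $\psi(N,T)$.

Now let $\sqrt T>c_2N$. Consider the {\em steady sequence}, in which trader $1$ always believes $2/3$, the others always believe $1/2$, and the outcome is always $1$. Let $w_{i,t}$ be the wealth of trader $i$ after $t$ of its events. The forecast in event $t+1$ is $2/3-\frac16\sum_{i\geq2}w_{i,t}$. Since $S_1$ is concave, the regret to trader $1$ in that event is at least
\begin{equation}\label{eq:steady}
c_3\sum_{i\geq2}w_{i,t},\qquad\mbox{where } c_3=2\left(S_1(3/4)-S_1(2/3)\right)>0.
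\end{equation}

We first show that $R=\Omega(N)$. If $c_2N\geq1$, Lemma~\ref{lemma:poor} with $j=1$ and $m=\lfloor c_2^2N^2\rfloor$ gives $R\geq c_1c_2N/\sqrt2$. If $c_2N<1$, the first event of the steady sequence gives $R\geq c_3/2\geq c_2c_3N/2$. This settles the case $T\leq N^2$, where $\psi(N,T)\leq N$.

For $T>N^2$, let $M=c_1\sqrt{T/3}$. Take any $i\geq2$ and any $t\geq0$ with $R+t+1\leq M$. Put $m=\lceil((R+t+1)/c_1)^2\rceil$, so that $t+m\leq T$. After $t$ events of the steady sequence, the regret to $i$ is at least $-t$. If we had $w_{i,t}\sqrt m\leq c_2$, Lemma~\ref{lemma:poor} would raise it to at least $R+1$. Therefore
\[
w_{i,t}>\frac{c_1c_2}{\sqrt2\,(R+t+1)}.
\]
Summing (\ref{eq:steady}) over these values of $t$ gives $R\geq c_4N\ln(M/(R+1))$ for a constant $c_4>0$.

If $R+1\leq\sqrt{MN}$, it follows that $R\geq\frac{c_4}{2}N\ln(M/N)$. If not, then $R>N\sqrt{M/N}-1\geq\frac12N\ln(M/N)$. Now $\ln(M/N)$ differs from $\frac12\ln(eT/N^2)$ by a constant. Combining this with $R=\Omega(N)$ gives $R=\Omega(N\ln(eT/N^2))$.
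\end{proof}

The Kelly market has regret $\ln N$ even under the unbounded logarithmic score. Here truthful markets fail more severely, because the log score distinguishes between very small probabilities and bounded wagers cannot.

\begin{theorem}\label{thm:log}
Let there be two outcomes, with $\Delta=[0,1]$ and $S_\omega(\pvec)=\ln p_\omega$. The worst-case regret of any truthful self-financed market is at least $T\ln\frac{N}{N-1}$.
\end{theorem}
\begin{proof}
Fix $\theta,\epsilon\in(0,1)$. We claim that after any history there is a $v\in(0,1/2]$ such that, under the reports $(v,\theta v,0,\ldots,0)$ and outcome $1$, trader $2$ loses at most $\epsilon$.

Suppose not. Then for every such $v$, (P2) requires that she receive at least $\theta\epsilon v$ under outcome $0$. By Lemma~\ref{lemma:identity}, she receives at least as much under outcome $0$ if she reports $0$ instead. So consider the reports $(v,0,\ldots,0)$. By (P2), traders $3,\ldots,N$ lose nothing under outcome $0$. By (P5), trader $1$ therefore has $x_0(v)\leq-\theta\epsilon v$ for all $v\in(0,1/2]$.

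Apply (\ref{eq:identity}) to the contract of trader $1$ when all the others report $0$. Her payoffs are at most $1$, so for $0<q<1/2$,
\[
0\leq\frac{G(q)}{q}\leq2-\theta\epsilon\ln\frac1{2q}.
\]
This is false for small $q$, which proves the claim.

Now use such a $v$, with outcome $1$, in every event. Trader $2$ always has wealth at least $w=1/N-T\epsilon$, so the forecast is at most $v(1-(1-\theta)w)$. The regret to trader $1$ is at least $-T\ln(1-(1-\theta)w)$. Let $\theta$ and $\epsilon$ tend to $0$.
\end{proof}

With two traders this bound is $T\ln2$, which is also achieved by a market in which no money ever changes hands.

\section{Mechanisms for budget-constrained learning}\label{sec:mechanism}
We now show that Theorems~\ref{thm:maker} and~\ref{thm:pool} are tight. The SSM does not suffice. Under the quadratic rule $1-(p-\omega)^2$, it moves the forecast a fraction $\lambda=\min\{1,w\}$ of the way to the report, and pays $\lambda$ times the difference in scores. Suppose that $b\leq1$, the opening forecast is always $1/2$, the trader always believes $1$, and the outcomes repeat the pattern $0,1,1,1,1$. In each cycle she outscores the opening forecast by $1/4$, but her wealth is multiplied by $\frac14(\frac54)^4<1$. Her influence decays geometrically, and the regret is $T/20-O(1)$.

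The remedy is to let a trader's influence start lower, but grow faster than her wealth. Fix $\kappa=\alpha/8$ and a parameter $\gamma\in(0,1]$. The {\em Damped Scoring Mechanism} handles each trader as follows:
\begin{enumerate}
\item Let $\qvec$ be the current forecast. The trader deposits an amount $w$, at most her wealth, and reports $\pvec$.
\item Set $y=\gamma(e^{\kappa w}-1)$ and $\lambda=y/(1+y)$, and move the forecast to $\phat=(1-\lambda)\qvec+\lambda\pvec$.
\item When the outcome $\omega$ is known, her net payoff is $\lambda\left[S_\omega(\pvec)-S_\omega(\qvec)\right]$.
\end{enumerate}
The form of the update and of the payoff is that of~\cite{RS07,FS}; only the choice of $\lambda$ is new. The first five properties below are the ones established for the SSM in~\cite{FS}.

\begin{theorem}\label{thm:damped}
The Damped Scoring Mechanism has the following properties:
\begin{enumerate}
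\item \label{p:truth} It is myopically optimal for a trader to deposit all her wealth and report her belief, and her expected profit is then nonnegative.
\item \label{p:default} Her wealth always stays positive.
\item \label{p:mix} The new forecast is a mixture of the old forecast and her belief.
\item \label{p:loss} Property (P4) holds, so the loss on each event is at most the worst-case loss of the market scoring rule.
\item \label{p:sybil} She cannot raise her expected profit on an event by dividing her wealth among identities that trade consecutively.
\item \label{p:regret} On every sequence, $R_T\leq\Lambda(\kappa b)/(\kappa\gamma)+\kappa\gamma T$. For the best $\gamma$, the worst-case regret is $O(\min\{T,\sqrt{T\Lambda(\kappa b)}\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(\ref{p:truth})--(\ref{p:loss}): The first part holds because $\Svec$ is proper and $\lambda$ increases with $w$, and the third part follows from it. Since $\gamma\leq1$, we have $\lambda\leq1-e^{-\kappa w}\leq\kappa w$, which gives the second. The fourth is the concavity of $S_\omega$.

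(\ref{p:sybil}): Let $\Gamma=\pvec\cdot(\Svec(\pvec)-\Svec(\qvec))$, and let $P_r$ be the total expected profit of her first $r$ identities. By (P4), they have raised the expected score of the forecast by at least $P_r$. So the next identity earns at most $\lambda_{r+1}(\Gamma-P_r)$. By induction,
\[
\Gamma-P_r\geq\Gamma\prod_{l\leq r}(1-\lambda_l).
\]
For $\gamma\leq1$, expanding both sides shows that $(1+y(v))(1+y(v'))\leq1+y(v+v')$. Since $1-\lambda=1/(1+y)$, the product is at least $1-\lambda(w)$. Thus $P_r\leq\lambda(w)\Gamma$, which is the profit of a single honest trade.

(\ref{p:regret}): Let $\Phi(w)=\Lambda(\kappa w)/(\kappa\gamma)\geq0$. Then
\[
\Phi'=-\frac1y,\qquad\Phi''=\frac{\kappa(y+\gamma)}{y^2},\qquad\left|(\ln\Phi'')'(w)\right|=\kappa\left(1+\frac{2\gamma}{y}\right)\leq\kappa+\frac2w.
\]
In one event her wealth moves from $w$ to $w'=w+\lambda D$, where $D=S_\omega(\pvec)-S_\omega(\qvec)$ and $|\lambda D|\leq\min\{1,\kappa w\}$. Between $w$ and $w'$, the function $\ln\Phi''$ therefore changes by at most $5\kappa<\ln2$. Using Taylor's theorem and $\lambda/y=1-\lambda$,
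\begin{eqnarray*}
\Phi(w')-\Phi(w)&\leq&-(1-\lambda)D+\kappa(y+\gamma)(1-\lambda)^2D^2\\
&\leq&-(1-\lambda)D+\kappa\lambda(1-\lambda)D^2+\kappa\gamma.
\end{eqnarray*}
By Lemma~\ref{lemma:gap}, the regret in this event is at most $(1-\lambda)D-\frac\alpha4\lambda(1-\lambda)D^2$. So the regret plus the change in $\Phi$ is at most $\kappa\gamma$. Summing gives $R_T\leq\Phi(b)+\kappa\gamma T$.

If $\Lambda(\kappa b)\leq\kappa^2T$, choose $\gamma$ so that $\kappa\gamma=\sqrt{\Lambda(\kappa b)/T}$. This gives $R_T\leq2\sqrt{T\Lambda(\kappa b)}$. Otherwise the trivial bound $R_T\leq T$ suffices.
\end{proof}

Together with Theorem~\ref{thm:maker}, this shows that a budget of order $\ln T$ is both necessary and sufficient for constant regret.

For self-financed markets, we run the weighted-score mechanism of~\cite{Lambert} with wagers that are quadratic in wealth. Fix $\eta=\alpha/32$ and $\gamma\in(0,1]$, and write $S_i=S_\omega(\pvec_i)$. Trader $i$ wagers $s_i=\eta w_i(w_i+\gamma)$, and receives the net payoff
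\[
x^i_\omega=s_id_i,\qquad\mbox{where } d_i=S_i-\frac{\sum_ls_lS_l}{\sum_ls_l}.
\]

\begin{theorem}\label{thm:poolupper}
This is a truthful self-financed market. For a suitable $\gamma$, its worst-case regret is $O(\psi(N,T))$.
\end{theorem}
\begin{proof}
Property (P5) is immediate. The payoff is a positive combination of the differences $S_i-S_l$, with coefficients that do not depend on the reports, so (P1) and (P2) hold. Since $|d_i|\leq1$ and $s_i\leq w_i/16$, so does (P3).

Fix a trader $i$. Let $\bar S$ and $V$ be the mean and variance of the scores under the weights $w_l$, and let $\xi_l=S_l-\bar S$. As $\sum_lw_l\xi_l=0$, we have
\[
d_i=\xi_i-\bar\xi,\qquad\mbox{where } \bar\xi=\frac{\sum_lw_l^2\xi_l}{\gamma+\sum_lw_l^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\bar\xi^{\,2}\leq\frac{V\sum_lw_l^3}{(\sum_lw_l^2)^2}\leq\frac{V\max_lw_l}{\sum_lw_l^2}\leq\frac{V}{\max_lw_l}\leq\frac V{w_i}.
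\]
Also $w_i\xi_i^2\leq V$. Hence $w_id_i^2\leq4V$.

Let $\phi(w)=\frac1\gamma\ln(1+\gamma/w)$, and consider the potential $\Psi=\phi(w_i)+\sum_l\ln(w_l+\gamma)$. We have $\phi'(w)=-1/(w(w+\gamma))$. For $v\geq15w/16$ we have
\[
\phi''(v)\leq\frac{2}{v^2(v+\gamma)}\leq\frac{4}{w^2(w+\gamma)}.
\]
So in one event $\phi(w_i)$ rises by at most $-\eta d_i+2\eta^2(w_i+\gamma)d_i^2$. By concavity, the sum of logarithms rises by at most $\eta\sum_lw_ld_l$. Since $d_i-\sum_lw_ld_l=\xi_i$, the potential rises by at most $-\eta\xi_i+2\eta^2(4V+\gamma)$.

By Lemma~\ref{lemma:gap}, the regret to $i$ in this event is at most $\xi_i-\alpha V/4=\xi_i-8\eta V$. So the regret plus $1/\eta$ times the change in $\Psi$ is at most $2\eta\gamma$. Summing, and using $\Psi\geq N\ln\gamma$,
\[
R_T\leq\frac1\eta\left[\frac{\ln(1+\gamma N)}{\gamma}+N\ln\left(1+\frac1{\gamma N}\right)\right]+2\eta\gamma T.
\]
If $T\geq N^2$, take $\gamma=N/T$. The bracket is then at most $N+N\ln(1+T/N^2)$, and $\gamma T=N$. If $T\leq N^2$, let $L=\ln(eN^2/T)$. When $L>T$ the trivial bound suffices. Otherwise take $\gamma=\sqrt{L/T}$. Then $\gamma N=\sqrt{Le^{L-1}}\leq e^{L-1}$, so the bracket is at most $(L+1)/\gamma\leq2\sqrt{TL}$, and $\gamma T=\sqrt{TL}$.
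\end{proof}

Finally, we show that enough risk aversion restores fast learning. The power utility with relative risk aversion $\rho\geq0$ is $U_\rho(w)=w^{1-\rho}/(1-\rho)$, with $U_1(w)=\ln w$.

\begin{theorem}\label{thm:crra}
Fix $b>0$ and $\rho\geq0$. A market maker that is truthful for $U_\rho$ and has regret $O(\ln T)$, uniformly over all sequences and for all $T\geq2$ at once, exists if and only if $\rho\geq1$. For $\rho\geq1$, there is one with $R_T\leq(4\rho/\alpha)\ln(1+T/b)$.
\end{theorem}
\begin{proof}
The case $\rho<1$ follows from Theorem~\ref{thm:never}. For $\rho\geq1$, let $\mu=\alpha/(4\rho)$ and $\lambda=\mu w/(1+\mu w)$, and set $\phat=(1-\lambda)\qvec+\lambda\pvec$. With $D=S_\omega(\pvec)-S_\omega(\qvec)$, put $z=\lambda D/w=\mu(1-\lambda)D$. Let her new wealth be $w'=wf(z)$, where
\[
f(z)=\left(1-(\rho-1)z\right)^{-1/(\rho-1)}\quad\mbox{for }\rho>1,\qquad f(z)=e^z\quad\mbox{for }\rho=1.
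\]
Then $w'>0$ and $U_\rho(w')=U_\rho(w)+w^{-\rho}\lambda D$. So the contract is truthful for $U_\rho$.

For $|z|\leq\mu$ we have $z\leq\ln f(z)\leq\frac43\mu\leq1/(3\rho)$. Hence $f''=\rho f^{2\rho-1}\leq\rho e^{2/3}<2\rho$, and $f(z)\leq1+z+\rho z^2$. It follows that
\[
w'-w\leq\lambda D+\frac\alpha4\lambda(1-\lambda)D^2,
\]
which gives (P4) by Lemma~\ref{lemma:gap}. The regret in one event is at most $(1-\lambda)D=z/\mu\leq\ln(w'/w)/\mu$. Summing, and using $w_T\leq b+T$, gives the bound.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{Calibrated traders}
The break-even trader is informative but overconfident: when she says $2/3$ she is right two times in three, but when she says less the event never happens, and so her lower forecasts are too high. Our results therefore do not conflict with the logarithmic bounds of Resnick and Sami~\cite{RS07} for traders whose beliefs are correct. They show that in a truthful market for risk-neutral traders, such bounds depend on that assumption. The Kelly guarantee does not.

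\paragraph{Money and reputation}
Both models tie influence to money, through (P4) in one case and through the wealth-weighted forecast in the other. An organizer could instead pay each forecaster with a small scoring rule, and combine the reports by exponential weights kept in a separate ledger. That scheme is truthful and has regret $O(\ln N)$. Our lower bounds measure the cost of making a single account serve as both reward and reputation.

\paragraph{Forward-looking traders}
Suppose that a trader expects to agree with the market on all later events. She then expects no later profit, and so she acts myopically. Hence our lower bounds also apply to markets that are truthful for forward-looking traders whatever they expect of the future. Our mechanisms, like the SSM, are only claimed to be myopically truthful.

\paragraph{Limitations and directions for future work}
We have not optimized constants. In Theorem~\ref{thm:maker} this includes the constant that multiplies $b$, which appears in an exponent when $b$ is large. The mechanisms of Theorems~\ref{thm:damped} and~\ref{thm:poolupper} are tuned to the horizon, and Theorem~\ref{thm:never} shows that a market maker must lose at least a factor $\sqrt{\ln\ln T}$ without that knowledge. The mechanism of Theorem~\ref{thm:crra} needs to know the trader's risk aversion, and we have not treated risk aversion in self-financed markets. Finally, the Damped Scoring Mechanism shares with the SSM the assumption that a trader cannot deposit more than she owns.

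\end{document}
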